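# Short Proofs for Supermodular Linear Ordering and Min Sum Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives short proofs of the two results that Iwata, Tetali, and Tripathi (2012) state for the Minimum Linear Ordering Problem with supermodular costs. The first is that the greedy algorithm has ratio 4 for every nonnegative supermodular $f$ with $f(\emptyset)=0$. We obtain it by summing one inequality, without histograms or duality. The second is a Las Vegas algorithm with ratio 1.79 for Min Sum Vertex Cover. The original proof contains an error, and the statement was later established, with ratio $16/9$, by Bansal, Batra, Farhadi, and Tetali (2021). We prove the ratio $16/9$ for a continuous form of their rounding. Their search for a worst-case fractional solution is replaced by writing a squared expectation as the expectation of a product of two independent copies.

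## 1 Introduction

The Minimum Linear Ordering Problem (MLOP) was introduced by Iwata, Tetali, and Tripathi [8]. Its input is a function $f:2^V\to\mathbb R_+$ on a set $V$ of $n$ elements. A bijection $\sigma:V\to\{1,\dots,n\}$ has suffixes $S_i=\{v\mid\sigma(v)\ge i\}$, and the task is to minimize $\sum_{i=1}^n f(S_i)$. We write $\mathrm{OPT}$ for the minimum.

When $f(X)$ counts the edges of a graph $G=(V,E)$ that lie inside $X$, the function $f$ is supermodular and the objective is $\sum_{uv\in E}\min\{\sigma(u),\sigma(v)\}$. This case is Min Sum Vertex Cover (MSVC). The same problem on hypergraphs is Min Sum Set Cover (MSSC).

We prove Theorems 1 and 2 of [8], which concern supermodular costs and MSVC. The two theorems of [8] on submodular costs are not treated here.

### 1.1 Results and Techniques

**Theorem 1.** *If $f$ is nonnegative and supermodular and $f(\emptyset)=0$, then the greedy ordering costs at most $4\,\mathrm{OPT}$.*

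The proof compares step $i$ of the greedy ordering with step $\lceil i/2\rceil$ of an optimal one and sums over $i$. The error terms add up to exactly half of the greedy cost.

**Theorem 2.** *There is a Las Vegas algorithm for MSVC that runs in expected polynomial time and always returns an ordering of cost at most $\frac{16}{9}\mathrm{OPT}$. In particular, its ratio is below $1.79$.*

We view the rounding as an average of the linear programming solution over a random rescaling of time, $t\mapsto Rt$, where $R$ has density $2r$ on $[0,1]$. The probability that an edge is uncovered is then at most the square of an average over $R$. We write this square using an independent copy $R'$ and keep only the factor with the larger argument. The ratio appears as the product of two moments:

$$
2\,\mathbb E[R]\cdot\mathbb E\Big[\frac1{\max\{R,R'\}}\Big]=\frac43\cdot\frac43 .
$$

Both proofs are self-contained, apart from the polynomial solvability of linear programs.

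### 1.2 Prior Work

**Supermodular MLOP:** The factor 4 for MSSC is implicit in Bar-Noy et al. [3]. Feige, Lovász, and Tetali [5] gave a simpler proof and showed that any smaller constant is NP-hard to achieve. Their proof assigns a price to each greedy step, builds two histograms, and fits a shrunken copy of one inside the other. Streeter and Golovin [12] proved a generalization that contains Theorem 1; see also [6]. The proof in [8] uses histograms as well. For set cover there are also proofs by linear programming duality, due to Munagala et al. [9] and Bansal et al. [1].

Our proof starts from the same inequality as [8], namely the standard greedy inequality of Nemhauser, Wolsey, and Fisher [10]. Comparison at a rescaled time already underlies the dual fitting in [1]. The simplification is that one summation suffices, so no prices, diagrams, or dual solution have to be constructed.

**Min Sum Vertex Cover:** A ratio of 2 was obtained in [5] and lowered slightly in [2]. The algorithm of [8] stretches time by a random factor for each vertex. As reported in [1], Lemma 1 of [8] has an error that invalidates that analysis. Bansal, Batra, Farhadi, and Tetali [1] proved the ratio $16/9$ by kernel rounding, together with a matching integrality gap. Biniaz et al. [4] list this as still the best ratio for general graphs.

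The constant $16/9$, the rounding kernel, and the plan of bounding each edge in two steps are all due to [1]. Our contribution is the proof of the two steps.

- The first step bounds the cover time in a tentative schedule. In [1] this is done by solving a nonlinear optimization problem over fractional solutions. Lemma 1 below uses two independent copies of $R$ and a change of variable.
- The second step passes from the tentative schedule to an ordering. In [1] this takes a separate analysis of conditioning and of random tie-breaking within time slots. In Lemma 2 below time is continuous, so there are no ties and one count suffices.

Random stretching of time is a familiar device in scheduling; see, for example, [7]. Linear interpolation of the time slots, with the resulting saving of $1/2$ per edge, is also used by Sheng, Xu, and Zhang [11] for generalized MSSC.

### 1.3 Preliminaries

Supermodularity means that $f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. As in [8], we assume $f\ge0$ and $f(\emptyset)=0$. Then $f$ is monotone, because $f(Y)\ge f(X)+f(Y\setminus X)$ whenever $X\subseteq Y$.

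For $v\in X\subseteq T$, supermodularity applied to $X$ and $T\setminus\{v\}$ gives $f(X)-f(X\setminus\{v\})\le f(T)-f(T\setminus\{v\})$. Deleting the elements of $T\setminus S$ from $T$ one at a time, we get, for all $S,T\subseteq V$,

$$
f(S)\ \ge\ f(T\cap S)\ \ge\ f(T)-\sum_{v\in T\setminus S}\big[f(T)-f(T\setminus\{v\})\big]. \tag{1}
$$

## 2 Supermodular Linear Ordering

### 2.1 Greedy Algorithm

Start with $T_1=V$. At step $i=1,\dots,n$, give position $i$ to an element of $T_i$ whose deletion lowers $f$ the most, and let $T_{i+1}$ be the set that remains. Write $d_i=f(T_i)-f(T_{i+1})\ge0$ for the decrease. Since $f(T_{n+1})=0$, the cost of this ordering is

$$
\mathrm{GREEDY}=\sum_{i=1}^n f(T_i)=\sum_{i=1}^n i\,d_i .
$$

### 2.2 Analysis

*Proof of Theorem 1.* Let $S_1,\dots,S_n$ be the suffixes of an optimal ordering, and apply (1) with $T=T_i$ and $S=S_{\lceil i/2\rceil}$. The set $S$ omits at most $i/2$ elements of $V$, and each bracket in (1) is at most $d_i$ by the greedy choice. Hence

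$$
f(S_{\lceil i/2\rceil})\ \ge\ f(T_i)-\tfrac i2\,d_i .
$$

Sum over $i$. Each suffix occurs at most twice on the left, so $2\,\mathrm{OPT}\ge \mathrm{GREEDY}-\frac12\mathrm{GREEDY}$. ∎

## 3 Min Sum Vertex Cover Problem

Let $G=(V,E)$ have $n$ vertices and $m\ge1$ edges.

### 3.1 Randomized Rounding Algorithm

We use the standard time-indexed relaxation in cumulative form. For $t=0,\dots,n$, the variable $x_v(t)$ indicates that $v$ is among the first $t$ vertices, and $y_e(t)$ indicates that none of these vertices covers $e$.

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{e\in E}\sum_{t=0}^n y_e(t)\\
\text{subject to}\quad&\sum_{v\in V}x_v(t)=t &&\forall t,\\
&0=x_v(0)\le x_v(1)\le\dots\le x_v(n)=1&&\forall v\in V,\\
&y_e(t)\ge 1-x_u(t)-x_v(t),\quad y_e(t)\ge0&&\forall e=uv\in E,\ \forall t.
\end{aligned}
$$

Every ordering gives a feasible solution of the same cost, so the optimal value $\mathrm{LP}$ is at most $\mathrm{OPT}$. Fix an optimal solution and put $c_e=\sum_t y_e(t)$. By optimality, $y_e(t)=\max\{0,1-x_u(t)-x_v(t)\}$. Thus $0\le y_e\le1$, $y_e(0)=1$, and $y_e(n)=0$.

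Extend $x_v$ and $y_e$ linearly between consecutive integers, and keep them constant after $n$. For all real $t\ge0$ and all $e=uv\in E$, we then have

$$
\sum_{w\in V} x_w(t)\le t,\qquad 1-x_u(t)-x_v(t)\le y_e(t),\qquad \int_0^\infty y_e(s)\,ds=c_e-\tfrac12 . \tag{2}
$$

The last identity is the trapezoid rule.

**Algorithm Description:** Let $R$ be a random variable with $\Pr[R\le r]=r^2$ on $[0,1]$, so that $\mathbb E[R]=2/3$. For each vertex $v$, define

$$
F_v(t)=\min\big\{1,\ 2\,\mathbb E[x_v(Rt)]\big\}.
$$

This function is continuous and nondecreasing, with $F_v(0)=0$. Also $F_v(2n)=1$, because $\Pr[R\ge1/2]=3/4$. So $F_v$ is a continuous distribution function.

*Draw a time $\tau_v$ from $F_v$, independently for each vertex $v$, and let $\sigma$ list the vertices by increasing time.*

Ties have probability zero. Before truncation at 1, the derivative of $F_v$ is $\int_0^t(4s^2/t^3)\,dx_v(s)$, so this is the kernel of [1] in continuous time.

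### 3.2 Analysis

Fix an edge $e=uv$. Let $\tau_e=\min\{\tau_u,\tau_v\}$ be the time at which it is covered, and let $C_e=\min\{\sigma(u),\sigma(v)\}$ be its cost. Lemma 1 compares $\tau_e$ with $c_e$, and Lemma 2 compares $C_e$ with $\tau_e$.

**Lemma 1.** $\ \mathbb E[\tau_e]\le\frac43\big(c_e-\frac12\big)$.

*Proof.* Let $R'$ be an independent copy of $R$, and put $M=\max\{R,R'\}$. For every $t\ge 0$,

$$
\Pr[\tau_e>t]=(1-F_u(t))(1-F_v(t))\ \le\ \big(\mathbb E[y_e(Rt)]\big)^2=\mathbb E\big[y_e(Rt)\,y_e(R't)\big]\ \le\ \mathbb E[y_e(Mt)].
$$

The first inequality is trivial if $F_u(t)$ or $F_v(t)$ equals 1. Otherwise the two factors are positive, and by (2) their arithmetic mean is $\mathbb E[1-x_u(Rt)-x_v(Rt)]\le\mathbb E[y_e(Rt)]$, so the AM–GM inequality applies. The second inequality holds because one factor equals $y_e(Mt)$ and the other lies in $[0,1]$.

Integrating over $t$ and substituting $s=Mt$ gives

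$$
\mathbb E[\tau_e]\le\mathbb E[1/M]\int_0^\infty y_e(s)\,ds .
$$

Since $\Pr[M\le r]=r^4$, we have $\mathbb E[1/M]=\int_0^1 4r^2\,dr=\frac43$. The integral of $y_e$ is $c_e-\frac12$ by (2). ∎

**Lemma 2.** $\ \mathbb E[C_e]\le\frac43\,\mathbb E[\tau_e]+\frac12$.

*Proof.* By (2), $\sum_w F_w(t)\le2\,\mathbb E[Rt]=\frac43t$. Let $H$ be the distribution function of $\tau_e$. The union bound gives $H\le F_u+F_v$. Since $H$ is continuous, $H(\tau_e)$ is uniform on $[0,1]$.

The cost $C_e$ is one plus the number of vertices $w\notin e$ with $\tau_w<\tau_e$. For such $w$, the time $\tau_w$ is independent of $\tau_e$. Therefore

$$
\mathbb E[C_e]=1+\mathbb E\Big[\sum_{w\notin e}F_w(\tau_e)\Big]\le1+\mathbb E\big[\tfrac43\tau_e-H(\tau_e)\big]=\tfrac43\,\mathbb E[\tau_e]+\tfrac12 .\qquad∎
$$

*Proof of Theorem 2.* The two lemmas give $\mathbb E[C_e]\le\frac{16}9c_e-\frac7{18}$. Summing over the edges,

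$$
\mathbb E\Big[\sum_e C_e\Big]\le\tfrac{16}9\,\mathrm{LP}-\tfrac7{18}\,m .
$$

Repeat the rounding until the cost is at most $\frac{16}9\mathrm{LP}$. Since $\mathrm{LP}\le nm$, Markov's inequality shows that each trial succeeds with probability at least $7/(32n)$. The expected number of trials is thus $O(n)$.

It remains to note that a trial needs no real arithmetic. At rational $t>0$, the value $F_v(t)=\min\{1,\,4t^{-2}\int_0^t s\,x_v(s)\,ds\}$ is rational and computable in polynomial time. So we can reveal the times by repeated bisection of $[0,2n]$, choosing each half with its conditional probability, and stop once all $n$ times lie in different intervals. Each $x_v$ is 1-Lipschitz, so each $F_v$ is $\frac43$-Lipschitz. By a union bound over pairs, more than $j$ rounds are needed with probability at most $\frac43n^3\,2^{-j}$. Round $j$ takes expected time polynomial in $j$ and the input size, so the whole algorithm runs in expected polynomial time. ∎
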